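\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, booktabs}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}^n}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\textbf{The worst-case error of the adaptive iterative algorithm for the Tukey depth}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{12.5cm}
\small \textbf{Abstract}. The adaptive iterative algorithm (ADIA) of Liu (2017) speeds up the computation of the Tukey depth of a point with respect to $n$ observations in $\R^p$. It examines only subspaces spanned by observations from the best halfspaces found by a local search, and it gave the exact depth in all reported experiments. For data in general position, we prove that it is always exact when $p=3$, and that for every $p\ge4$ it can return at least $1/3-O(p/n)$ at a point of depth $1/n$. The supremum of its additive error over all sample sizes equals $1/3$ for $p=4,5$, and lies between $1/2-1/(p+1)$ and $1/2-1/(2p-2)$ for $p\ge6$. Replacing its bivariate subroutine by an exact one of any higher dimension up to $p-2$ does not bring this supremum below $1/3$.
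\medskip

\textbf{\emph{Key words:}} Tukey depth; Depth of a subspace; Adaptive algorithm; Worst-case error
\medskip

\textbf{Mathematics Subject Classification Codes:} 62-08; 62G35; 52B11; 68U05
\end{minipage}
\end{center}

\section{Introduction}

Tukey (1975) measured the centrality of a point by the least share of the data that a closed halfspace through it can contain. After a translation the point may be taken to be the origin. Its depth with respect to $\X=\{x_1,\dots,x_n\}\subset\R^p$ is then
\[
D_n(0)=\frac1n\min_{u\ne0}\#\{i: u^\top x_i\le0\}.
\]
This function is the standard example of a statistical depth (Zuo and Serfling, 2000). Values near $1/2$ mark central points, and values near $0$ mark outlying ones.

Computing it is expensive. Exact procedures go back to Rousseeuw and Ruts (1996) for $p=2$ and to Rousseeuw and Struyf (1998) for $p=3$. Bremner et al.\ (2008) gave exact algorithms that are fast when the depth is small. For general $p$, Dyckerhoff and Mozharovskyi (2016) and Liu (2017) project the data along the span of every $p-2$ observations and solve the resulting $\binom{n}{p-2}$ bivariate problems.

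Liu (2017) asked whether most of these problems can be skipped, and proposed the algorithm ADIA for this purpose. It first runs a local search for halfspaces with few observations. It then examines every subspace spanned by $p-2$ observations from the best halfspaces found. The reported savings are large, and the output was exact in every experiment. No proof of exactness was given, and we know of no later proof, counterexample or error bound.

The closest earlier work concerns depth regions. Fojt\'{\i}k et al.\ (2022) showed that the ridge search of Liu et al.\ (2019) is exact in the plane, and found twelve points in $\R^3$ for which it places points of depth $2/12$ in the region of level $3/12$. That search is a different algorithm, and their example says nothing about ADIA. Large errors are known for the approximation of the depth by random directions in high dimensions (Briend et al., 2023).

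In this paper we find how far the pruning in ADIA can be trusted. Let $E_p$ be the supremum of its output minus $D_n(0)$, over all $n>2p$ and all data with $\X\cup\{0\}$ in general position. We prove that
\begin{equation}\label{main}
E_3=0,\qquad E_4=E_5=\frac13,\qquad
\frac12-\frac1{p+1}\le E_p\le\frac12-\frac1{2p-2}\quad(p\ge6).
\end{equation}
The lower bounds are approached on open sets of data with $D_n(0)=1/n$, however the algorithm breaks ties. The value $1/n$ cannot be lowered, because ADIA turns out to be exact at depth $0$. In high dimensions, therefore, a point of the least positive depth can be reported to have nearly the greatest possible depth.

One might hope for a repair from a stronger subroutine. We therefore treat subspaces spanned by any number $r\le p-2$ of observations, each requiring an exact depth computation in dimension $p-r$. The worst-case error is $0$ for $r=1$. It is exactly $1/3$ for $2\le r\le(p+1)/2$, and it exceeds $1/3$ for larger $r$. Thus one spanning observation can safely be confined to the current halfspaces, but two cannot.

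Section 2 fixes the notation and states the algorithm. Section 3 proves the upper bounds, and Section 4 constructs the data for the lower bounds. Section 5 gives a small example in $\R^4$. Section 6 discusses an exact modification and what remains open.

\section{Subspace depths and the adaptive algorithm}

Whenever a depth is computed or the algorithm is run, we assume that no $p+1$ points of $\X\cup\{0\}$ lie on a hyperplane. In particular, any $p$ observations are linearly independent. We call $u$ \emph{positive} or \emph{negative on} $x$ according to the sign of $u^\top x$. For $u\neq 0$, and for a set $I$ of at most $p-1$ observations, put
\begin{gather*}
N(u)=\#\{x\in\X:u^\top x<0\},\qquad H(u)=\{x\in\X:u^\top x\le0\},\\
\nu(I)=\min\{N(u):u\ne0,\ u\perp I\}.
\end{gather*}
The observations orthogonal to $u$ are linearly independent. A small change of $u$ can therefore make it positive on any chosen ones among them and keep all other signs. Hence
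\[
k:=nD_n(0)=\nu(\emptyset),
\]
and some $u^*$ orthogonal to no observation has $N(u^*)=k$. For the same reason, the depth of the subspace $\spn I$ in the sense of Liu (2017) is $(\nu(I)+|I|)/n$.

Clearly $\nu(I)\le\nu(J)$ for $I\subset J$. A \emph{completion} of $I$ is a set $J\supset I$ of $p-1$ observations with $\nu(J)=\nu(I)$. Completions exist. Indeed, if a minimizer $u$ is orthogonal to fewer than $p-1$ observations, we can rotate it in their orthogonal complement until it first becomes orthogonal to another one, and this does not increase $N(u)$.

\begin{algorithm}[ADIA of order $r$]\quad
\begin{itemize}
\item[] \textbf{Input:} $\X\subset\R^p$ with $n>2p$, and $1\le r\le p-2$.

\item[] \textbf{Step 1.} Among the vectors $\pm x_j/\|x_j\|$, choose $v$ minimizing $|H(v)|$. If $N(v)=0$, return $0$. Otherwise let $I_0$ consist of the $r$ observations with the smallest non-negative values of $v^\top x$. Store one completion of $I_0$ and set $K=\nu(I_0)$.

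\item[] \textbf{Step 2.} While some stored set $J$ is unprocessed, process it as follows. For each $r$-subset $I$ of $J$:
\begin{itemize}
\item[(a)] store the completions of $I$ that are not yet stored;
\item[(b)] if $\nu(I)<K$, set $K=\nu(I)$, discard all stored $J'$ with $\nu(J')>K$, and stop processing $J$.
\end{itemize}

\item[] \textbf{Step 3.} For each stored $J$ take a non-zero $u_J\perp J$ with $N(u_J)=K$. Let $W=\bigcup_J H(u_J)$, and compute $\nu(I)$ for all $r$-subsets $I$ of $W$.

\item[] \textbf{Output:} $\widehat D_r$, the least of $K/n$ and the values $\nu(I)/n$ from Step 3.
\end{itemize}
\end{algorithm}

For $r=p-2$ this is Algorithm 3 of Liu (2017). Our three steps are its Steps 1--3, Step 4 and Step 5, respectively. After each pass through Step 2 the store is non-empty, and every stored $J$ has $\nu(J)=K$. All our results hold for every way of making the unspecified choices.

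Throughout the paper we write
\[
q=p-r,\qquad \mu=\frac{p-1}{q},\qquad m=\lceil\mu\rceil .
\]
Each value $\nu(I)$ with $|I|=r$ is obtained from a depth in dimension $q$. For the original algorithm, $q=2$ and $m=\lfloor p/2\rfloor$.

\section{An upper bound for the error}

We begin with a Carath\'eodory-type fact about faces. It is close to the theorems of Dobbins (2015) and Dobbins and Frick (2018) on barycenters of points in skeleta. The device of studying the polytope of all decompositions is taken from Dobbins (2015). We need unrestricted weights, for which there is a short direct proof.

\begin{proposition}\label{faces}
Let $C$ be a pointed polyhedral cone, and let $m,q$ be any positive integers. A vector $v$ lying in a face of $C$ of dimension at most $mq$ is a sum of at most $m$ vectors, each lying in a face of dimension at most $q$.
\end{proposition}

\begin{proof}
For $y\in C$, let $C_y$ be the smallest face containing $y$, and let $d(y)$ be its dimension. We may assume $d(v)>q$. By induction on $m$, it suffices to find $y\in C$ with $v-y\in C$, $d(y)\le q$ and $d(v-y)\le d(v)-q$.

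Since $C$ is pointed, $Q=C\cap(v-C)$ is a polytope having $0$ and $v$ among its vertices. For $z\in Q$, both $C_z$ and $C_{v-z}$ lie in $C_v$. Moreover, $z+h\in Q$ for all small $h\in\spn C_z\cap\spn C_{v-z}$. If $z$ is on an edge of $Q$, this intersection has dimension at most one, and so
\begin{equation}\label{edge}
d(z)+d(v-z)\le d(v)+1 .
\end{equation}
An edge path from $0$ to $v$ contains an edge $[y,y']$ with $d(y)\le q<d(y')$. Let $z$ be its midpoint. Then $y'\in C_z$ and $v-y\in C_{v-z}$. Hence $d(z)\ge q+1$, and \eqref{edge} gives $d(v-y)\le d(v-z)\le d(v)-q$.
\end{proof}

The next proposition bounds the loss caused by drawing all spanning observations from one halfspace.

\begin{proposition}\label{prune}
Let $v\ne0$ be orthogonal to $p-1$ observations, and suppose $N(v)>k$. Then $H(v)$ has an $r$-subset $I$ with
\[
\nu(I)\le k+\Bigl(1-\frac1m\Bigr)\bigl(n-|H(v)|\bigr).
\]
\end{proposition}

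\begin{proof}
Take $u^*$ orthogonal to no observation with $N(u^*)=k$, and let
\[
C=\{u:(u^\top x)(u^{*\top}x)\ge0\text{ for all }x\in H(v)\}.
\]
This cone is pointed because $|H(v)|\ge p$, and $u^*$ is in its interior. As $N(v)>k$, there is an observation on which $v$ is negative and $u^*$ is positive. So $v\notin C$, and the open segment between $u^*$ and $v$ meets the boundary of $C$ at a point $u'$. We have $u'\ne0$, since $u^*$ and $v$ are not parallel.

The point $u'$ lies in a face of dimension at most $p-1\le mq$. Proposition \ref{faces} gives $u'=y_1+\dots+y_{m'}$ with $1\le m'\le m$, where each $y_l$ is non-zero and lies in a face of dimension at most $q$. Each $y_l$ is therefore orthogonal to at least $p-q=r$ members of $H(v)$.

Consider an observation $x$ other than the $k$ on which $u^*$ is negative. If $x\in H(v)$, then no $y_l$ is negative on $x$. If $x\notin H(v)$, then $u'$ is positive on $x$, so at most $m'-1$ of the $y_l$ are negative on $x$. Consequently
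\[
\sum_{l=1}^{m'}N(y_l)\le m'k+(m'-1)\bigl(n-|H(v)|\bigr).
\]
The $y_l$ with the smallest $N(y_l)$ supplies the required set $I$.
\end{proof}

For $r=1$ we have $m=1$, and the proposition says that $H(v)$ contains an observation $x$ with $\nu(\{x\})=k$. This case is a version of a familiar observation in linear programming, that the violated constraints include one defining the optimum (Clarkson, 1995). Theorem 1 of Fojt\'{\i}k et al.\ (2022) plays a similar role for planar depth regions.

\begin{theorem}\label{upper}
Let $1\le r\le p-2$ and $n>2p$, and let $\X\cup\{0\}$ be in general position. Then
\[
0\le\widehat D_r-D_n(0)\le\frac{m-1}{2m-1}\bigl(1-D_n(0)\bigr).
\]
In particular, Algorithm 1 is exact for $r=1$. For every $r$, it is also exact when $D_n(0)=0$.
\end{theorem}

\begin{proof}
Every value computed by the algorithm is at least $k$. We may therefore assume that Step 3 is reached with $K>k$. Fix a stored $J$ and write $\hat k=n\widehat D_r$. Since $|H(u_J)|\ge K\ge\hat k$, Proposition \ref{prune} gives
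\[
\hat k\le k+\Bigl(1-\frac1m\Bigr)(n-\hat k).
\]
This rearranges to $(2m-1)(\hat k-k)\le(m-1)(n-k)$, which is the stated bound.

It remains to rule out $k=0<K$. Let $B$ be the set of the $K$ observations on which $u_J$ is negative. Let $C_0$ be the cone of vectors that are non-positive on $B$ and non-negative on all other observations. It is pointed, $u_J$ spans an extreme ray of it, and $N\le K$ on it. Each extreme ray is orthogonal to exactly $p-1$ observations, and adjacent rays share $p-2\ge r$ of these.

Suppose that the set $J_1$ belonging to one ray is stored at the end of Step 2. Let $u$ span an adjacent ray, with set $J_2$, and take an $r$-subset $I$ of $J_1\cap J_2$. As $J_1$ was processed without lowering $K$,
\[
K=\nu(I)\le\nu(J_2)\le N(u)\le K .
\]
So $J_2$ is stored too, and $u$ is negative on all of $B$. The graph of extreme rays is connected, so every non-zero vector of $C_0$ is negative on all of $B$.

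If $k=0$, then $u^*$ is positive on every observation. Increase $\lambda$ from $0$ until $u_J+\lambda u^*$ first becomes orthogonal to a member of $B$. The resulting vector lies in $C_0$, and it is non-zero because it is positive on $J$. This is a contradiction.
\end{proof}

\section{A lower bound for the error}

In this section $2\le r\le p-2$. We first describe configurations from which the algorithm cannot escape. We then show how to complete a suitable set of points to such a configuration, and finally construct a set that needs few added points. Until the perturbation in Proposition \ref{trap}, configurations need not be in general position, and repeated points are counted with multiplicity.

\subsection{Traps}

A configuration of $n$ points is a \emph{trap of order $r$ and level} $L\ge1$ if it has disjoint subsets $B$ and $F$, with $|B|=L$, such that the following hold.
\begin{itemize}
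\item[(T1)] $F$ is a basis of $\R^p$. The interior of $\cone F$ contains $-B$ and all points outside $B\cup F$.
\item[(T2)] Every $u\ne0$ orthogonal to $r$ members of $B\cup F$ either has $N(u)>L$ or is negative on all of $B$.
\item[(T3)] Some vector is positive on all points except one member of $F$.
\end{itemize}
These conditions are preserved by invertible linear maps and by multiplying individual points by positive numbers. They are also preserved by adding copies of a point outside $B\cup F$.

They survive small perturbations as well. This is clear for (T1) and (T3). If (T2) failed along configurations converging to a trap, the offending unit vectors would have a limit point orthogonal to $r$ members of $B\cup F$. That limit satisfies one of the two alternatives in (T2). Both are given by strict inequalities and so persist nearby, a contradiction.

\begin{proposition}\label{trap}
Suppose that there is a trap of order $r$ and level $L$ with $n>2p$ points. Then there is a non-empty open set of data sets $\X$, with $\X\cup\{0\}$ in general position, on which $D_n(0)=1/n$ and $\widehat D_r=L/n$.
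\end{proposition}

\begin{proof}
A vector orthogonal to $p-1$ members of $F$ and negative on the remaining one is positive on $B$. Applying (T2) to it gives $L<n-L$.

We first arrange the start of the algorithm. Let $u_0$ be positive on $F$. By (T1), it is negative on $B$ and positive on all other points. Apply to the trap the positive definite square root $T$ of $u_0u_0^\top+\epsilon\,\mathrm{Id}$. Then
\[
(Tx_i)^\top(Tx_j)=(u_0^\top x_i)(u_0^\top x_j)+\epsilon\,x_i^\top x_j .
\]
For small $\epsilon>0$, each of the $2n$ directions of Step 1 is thus either negative on $B$ and positive elsewhere, or the reverse. As $L<n-L$, Step 1 chooses one of the first kind. Next, multiply $r$ members of $F$ by a small positive number. The $2n$ directions do not change, and these $r$ points now have the smallest absolute inner products with each of them. Hence $I_0\subset F$.

All these properties hold in a neighborhood of the configuration. Take any data set in general position from that neighborhood. By (T3), $k\le1$. By (T1), no vector is positive on both $F$ and $B$, so $k=1$.

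Let $I$ be an $r$-subset of $B\cup F$. Then $\nu(I)\ge L$ by (T2). Moreover,
\begin{equation}\label{closed}
u\ne0,\quad u\perp I,\quad N(u)=L\quad\Longrightarrow\quad H(u)\subset B\cup F .
\end{equation}
Indeed, such a $u$ is negative exactly on $B$. It is therefore non-negative on $F$, and so positive on the interior of $\cone F$.

A vector orthogonal to $p-1$ members of $F$, including $I_0$, and positive on the remaining one has $N=L$. So Step 1 sets $K=L$. By \eqref{closed}, all completions of an $r$-set $I\subset B\cup F$ with $\nu(I)=L$ lie in $B\cup F$. By induction, every set ever stored lies in $B\cup F$, and $K$ never changes. By \eqref{closed} again, $W\subset B\cup F$. Step 3 thus finds no value below $L$.
\end{proof}

\subsection{Completing a configuration to a trap}

Let $e_1,\dots,e_p$ be the standard basis, let $\one=e_1+\dots+e_p$, and let $\Pi=\spn(e_1,\one)$. For a finite set $B$, let $U(B)$ consist of the unit vectors $u$ such that, for some $t\in\{0,\dots,r\}$, the last $t$ coordinates of $u$ vanish and $u$ is orthogonal to at least $r-t$ members of $B$. This set is compact. The vanishing coordinates will account for orthogonality to $t$ members of $F$.

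\begin{proposition}\label{complete}
Let $B,G\subset\R^p$ be finite with $|B|=L\ge1$, and let $s\ge0$ be an integer. Suppose that:
\begin{itemize}
\item[(a)] $e_1$ is positive on $B$ and negative on $G$, and $\one$ is positive on $B\cup G$;
\item[(b)] no non-zero vector of $\Pi$ is orthogonal to two members of $B$;
\item[(c)] every $u\in U(B)$ is negative on at least $L-s$ members of $B\cup G$.
\end{itemize}
Then $B\cup G$ can be extended by $2s+3p-4$ points to a trap of order $r$ and level $L$.
\end{proposition}

\begin{proof}
We first add a set $P$ that makes up for the deficit $s$. Choose $z_1,\dots,z_{s+p-2}\in\Pi^\perp$, any $p-2$ of them linearly independent. With $y=2e_2-e_1$ and $\eta>0$, put
\[
P=\{\eta y+z_l,\ \eta y-z_l:\ 1\le l\le s+p-2\}.
\]
On $P$, the vector $e_1$ is negative and $\one$ is positive. Let $O$ be the set of unit vectors that are negative on all of $B$ or on more than $L$ members of $B\cup G\cup P$. It is open in the sphere. We claim that $U(B)\subset O$ for small $\eta$.

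If $u\in U(B)$ and $u^\top y<0$, then $u$ is negative on a member of each pair in $P$. There are at least $s+1$ pairs, so $u\in O$ by (c). It remains to treat the compact set
\[
U'=\{u\in U(B): u^\top y\ge0,\text{ and }u\text{ is not negative on all of }B\}.
\]
A vector in $U(B)\cap\Pi$ has $t\ge1$, by (b) and $r\ge2$. Its last coordinate vanishes, so it equals $\pm e_1$. Neither $e_1$ nor $-e_1$ is in $U'$, and hence $U'\cap\Pi=\emptyset$. Each $u\in U'$ is therefore orthogonal to at most $p-3$ of the $z_l$, and the $(s+1)$-th smallest of the numbers $\pm u^\top z_l$ is negative. By continuity and compactness, it is bounded away from zero on $U'$. For small $\eta$, every $u\in U'$ is then negative on at least $s+1$ members of $P$. With (c), this proves the claim. Fix such an $\eta$.

We now add $F$. Choose a basis $c_1,\dots,c_p$ such that $-e_1$ is interior to its cone, exactly one $c_l$ has a negative last coordinate, and all square submatrices of $(c_1,\dots,c_p)$ are non-singular. To obtain one, take a simplex in $e_1^\perp$ with the origin in its relative interior, one vertex with negative last coordinate, and the others with positive last coordinate. Translate it by $-e_1$ and perturb it. Put
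\[
\Gamma=\diag(\gamma^{p-1},\dots,\gamma,1),\qquad F=\{\Gamma c_1,\dots,\Gamma c_p\}.
\]
We verify (T1)--(T3) for $B\cup G\cup P\cup F$ when $\gamma>0$ is small.

If $x\in(-B)\cup G\cup P$, then $e_1^\top x<0$, and $\gamma^{p-1}\Gamma^{-1}x\to(e_1^\top x)e_1$ as $\gamma\to0$. This gives (T1). The number $\one^\top\Gamma c_l$ tends to the last coordinate of $c_l$, so $\one$ satisfies (T3).

For (T2), note that the span of any $t$ of the $c_l$ has a basis $e_j+h_j$, $p-t<j\le p$, with $h_j\in\spn(e_1,\dots,e_{p-t})$. Also $\gamma^{j-p}\Gamma(e_j+h_j)=e_j+O(\gamma)$. So the last $t$ coordinates of a unit vector orthogonal to $t$ members of $F$ are $O(\gamma)$. Suppose that (T2) fails along a sequence $\gamma\to0$. The offending unit vectors lie outside $O$. Along a subsequence they converge and, for a fixed $t$, are orthogonal to $t$ members of $F$ and to the same $r-t$ members of $B$. Their limit lies in $U(B)\setminus O$, which is empty. This proves (T2).

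Finally, $|P|+|F|=2(s+p-2)+p=2s+3p-4$.
\end{proof}

Condition (c) is vacuous when $G=\emptyset$ and $s=L$. This already yields traps of level about $n/3$. To approach $n/2$, we need $|G|=|B|$ with $s$ much smaller than $L$.

\subsection{A cyclic construction}

Taking $G=-B$ would give a small $s$, but $\one$ would be negative on $G$. We instead pair each $b\in B$ with $3e_j-b$ for a suitable $j$. The two points receive opposite signs whenever $u_j$ is negligible compared with $u^\top b$. We arrange the coordinates in a cycle so that, for $u\in U(B)$, this can fail substantially for only $q$ values of $j$.

\begin{proposition}\label{cyclic}
For every integer $w\ge1$, there are $B$ and $G$ satisfying \textup{(a)--(c)} of Proposition \ref{complete} with
\[
|B|=|G|=L=(p-1)w,\qquad s=qw+p-1 .
\]
\end{proposition}

\begin{proof}
Choose sets $A_1,\dots,A_{p-1}\subset(1,2)^p$ of $w$ vectors each, so that all $p(p-1)w$ coordinates are algebraically independent over $\mathbb Q$. Read the indices $1,\dots,p$ cyclically, and let $\langle i\rangle\in\{0,\dots,p-1\}$ be the residue of $i$ modulo $p$. For rational $\delta\in(0,1/(2p))$, put
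\[
\Delta_j=\diag\bigl(\delta^{\langle j-1\rangle},\delta^{\langle j-2\rangle},\dots,\delta^{\langle j-p\rangle}\bigr),\qquad j=1,\dots,p .
\]
Let $B$ and $G$ consist, respectively, of the points
\[
b_a=\Delta_j a,\qquad g_a=3e_{j+1}-\Delta_j a\qquad(a\in A_j,\ 1\le j\le p-1).
\]
Each $b_a$ has positive coordinates with sum less than $3$, and $j+1\neq1$. This gives (a). The coordinates of the $b_a$ are algebraically independent, so the ratios $e_1^\top b_a/\one^\top b_a$ are distinct. This gives (b).

We show that (c) holds for all small $\delta$. Otherwise there is a sequence $\delta\to0$ with vectors $u=u(\delta)\in U(B)$ violating it. Put $M_j=\|\Delta_ju\|_\infty>0$. Pass to a subsequence along which the number $t$, the $r-t$ labels $a$ with $u\perp b_a$, and an index $j^*$ maximizing $|u_j|$ are all fixed. We may also assume that the limits
\[
v_j=\lim\frac{\Delta_ju}{M_j}\ne0,\qquad
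\tau_j=\lim\frac{u_j}{\delta M_{j-1}}\in[-\infty,\infty]
\]
exist for every $j$. Call $j$ a \emph{break} if $\tau_j$ is infinite, and let $\rho$ be the number of breaks. Since $M_{j^*-1}\le|u_{j^*}|$, the index $j^*$ is a break.

Comparing coordinates shows that
\[
\Delta_ju=\delta\,\Delta_{j-1}u+(1-\delta^p)\,u_je_j .
\]
At a break, it follows that $v_j=\pm e_j$. If $j$ is not a break, then
\[
\frac{\Delta_ju}{\delta M_{j-1}}\longrightarrow v_{j-1}+\tau_je_j .
\]
This limit is non-zero, because the $j$-th coordinate of $v_{j-1}$ is $\lim\delta^{p-1}u_j/M_{j-1}=0$. So $v_j$ is proportional to it. Going around the cycle from $j^*$, we obtain non-zero multiples $\tilde v_j$ of $v_j$ with
\[
\tilde v_j=e_j\ \text{ at breaks},\qquad \tilde v_j=\tilde v_{j-1}+\sigma_je_j\ \text{ elsewhere},
\]
where $\sigma_j$ is a real multiple of $\tau_j$. The last $t$ indices have $\tau_j=0$, so they are not breaks and have $\sigma_j=0$. Hence the coordinates of all the $\tilde v_j$ lie in a field $\mathbb F$ generated over $\mathbb Q$ by at most $p-\rho-t$ numbers.

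Call $a\in A_j$ \emph{singular} if $\tilde v_j^\top a=0$, and let $\kappa$ be the number of singular labels. One coordinate of a singular $a$ is an $\mathbb F$-linear combination of its other $p-1$ coordinates. The $\kappa p$ algebraically independent coordinates of the singular labels thus lie in a field generated by at most $p-\rho-t+\kappa(p-1)$ numbers. Comparing transcendence degrees gives $\kappa\le p-\rho-t$.

On the other hand,
\begin{equation}\label{limit}
u^\top b_a/M_j\longrightarrow v_j^\top a\qquad(a\in A_j),
\end{equation}
so the $r-t$ fixed labels with $u\perp b_a$ are singular. Therefore $r-t\le\kappa\le p-\rho-t$, and we conclude that
\[
\rho\le p-r=q,\qquad \kappa\le p-1 .
\]

Let $a\in A_j$ be non-singular, and suppose that $j+1$ is not a break. Then $u_{j+1}/M_j\to0$, and so $u^\top g_a/M_j\to-v_j^\top a\ne0$. By \eqref{limit}, $u$ is eventually negative on one of $b_a$ and $g_a$. The number of such labels $a$ is at least
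\[
(p-1-q)w-(p-1)=L-s .
\]
This contradicts the choice of $u$.
\end{proof}

\begin{theorem}\label{lower}
Let $2\le r\le p-2$ and $n\ge9p$. There is a non-empty open set of data sets $\X\subset\R^p$, with $\X\cup\{0\}$ in general position, on which
\[
D_n(0)=\frac1n\qquad\text{and}\qquad
\widehat D_r\ge\max\Bigl\{\frac13,\ \frac{\mu}{2\mu+2}\Bigr\}-\frac{4p}{n}.
\]
\end{theorem}

\begin{proof}
First let $L=\lfloor(n-3p+4)/3\rfloor\ge n/3-p$, and let $B$ consist of $L$ points with positive, algebraically independent coordinates. Proposition \ref{complete}, with $G=\emptyset$ and $s=L$, gives a trap of level $L$ with $3L+3p-4\le n$ points.

Next let
\[
w=\Bigl\lfloor\frac{n-5p+6}{2(p-1+q)}\Bigr\rfloor\ge1 .
\]
Propositions \ref{complete} and \ref{cyclic} give a trap with $2(p-1+q)w+5p-6\le n$ points. Its level is
\[
(p-1)w\ge\frac{\mu}{2\mu+2}\,(n-5p)-(p-1)\ge\frac{\mu}{2\mu+2}\,n-4p .
\]
Take the trap of the larger level, bring it to $n$ points by repeating a member of $P$, and apply Proposition \ref{trap}.
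\end{proof}

Let $E(p,r)$ be the supremum of $\widehat D_r-D_n(0)$ over all $n>2p$ and all data in general position. Theorems \ref{upper} and \ref{lower} give $E(p,1)=0$ and, for $2\le r\le p-2$,
\begin{equation}\label{both}
\max\Bigl\{\frac13,\ \frac12-\frac1{2\mu+2}\Bigr\}\le E(p,r)\le\frac12-\frac1{4\lceil\mu\rceil-2}.
\end{equation}
If $r\le(p+1)/2$, then $1<\mu\le2$ and both sides equal $1/3$. For larger $r$ the left side exceeds $1/3$. Setting $r=p-2$ proves \eqref{main}.

\section{Illustrations}

Table \ref{tab} lists the resulting bounds for the original algorithm. The experiments of Liu (2017) cover $3\le p\le6$.

\begin{table}[h]
\centering
\caption{Bounds for the worst-case error $E_p$ of ADIA.}\label{tab}
\medskip
\begin{tabular}{lccccccc}
\toprule
$p$ & 3 & 4 & 5 & 6 & 7 & 10 & 20\\
\midrule
Lower bound & 0 & 1/3 & 1/3 & 5/14 & 3/8 & 9/22 & 19/42\\
Upper bound & 0 & 1/3 & 1/3 & 2/5 & 2/5 & 4/9 & 9/19\\
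\bottomrule
\end{tabular}
\end{table}

For $p=4$ and $r=2$, a trap can be written down explicitly. Fix $L\ge2$ and put $\gamma=\frac17\sin\frac{\pi}{4L+6}$. Let $z_1,\dots,z_{2L+3}\in\R^2$ be the vertices of a regular polygon on the unit circle. Let $t_1,t_2,t_3$ be the vertices of an equilateral triangle on the concentric circle of radius $3$. Take the $3L+7$ points
\begin{align*}
B&=\{(0,0,-i,1):1\le i\le L\},\\
P&=\{(z_j,1,1):1\le j\le2L+3\},\\
F&=\{(0,0,0,-1)\}\cup\{(\gamma t_l,\gamma,1):l=1,2,3\}.
\end{align*}

The vector $e_4$ satisfies (T3). The unit disc lies in the interior of the triangle, so $(\gamma z,\gamma,1)$ is a positive combination of the last three members of $F$ whenever $\|z\|\le1$. Then (T1) follows from
\begin{align*}
(z_j,1,1)&=\gamma^{-1}(\gamma z_j,\gamma,1)+(\gamma^{-1}-1)(0,0,0,-1),\\
(0,0,i,-1)&=i\gamma^{-1}(0,0,\gamma,1)+(i\gamma^{-1}+1)(0,0,0,-1).
\end{align*}

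For (T2), let $u=(u',u_3,u_4)\ne0$ be orthogonal to two members of $B\cup F$. Either both are in $B$, so that $u_4=0$, or one is in $F$. In both cases
\[
|u_4|\le\gamma\,(3\|u'\|+|u_3|),
\]
and in particular $(u',u_3)\ne0$. There are three possibilities.
\begin{itemize}
\item If $u_3>|u_4|$, then $u$ is negative on all of $B$.
\item If $u_3\le0$, then $u_3+u_4\le3\gamma\|u'\|-(1-\gamma)|u_3|<7\gamma\|u'\|$.
\item If $0<u_3\le|u_4|$, then $u'\neq0$ and $u_3+u_4\le6\gamma\|u'\|/(1-\gamma)<7\gamma\|u'\|$.
\end{itemize}
Every closed arc of length $\pi-\pi/(2L+3)$ contains at least $L+1$ of the $z_j$. So at least $L+1$ of them satisfy $u'^\top z_j\le-7\gamma\|u'\|$. In the last two cases we therefore have $N(u)\ge L+1$, which proves (T2).

After the linear map, rescaling and perturbation of Proposition \ref{trap}, the choice $L=2$ gives $13$ observations on which ADIA returns $2/13$ instead of $1/13$. The choice $L=331$ gives $1000$ observations on which it returns $0.331$ instead of $0.001$.

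\section{Concluding discussions}

For data in general position, we have found the worst-case error of ADIA exactly when $p\le5$, and shown that it is $1/2-\Theta(1/p)$ as $p$ grows. For $p\ge6$ we have not determined the exact value. The distances of the two bounds in \eqref{main} from $1/2$ differ by a factor of less than two.

The results also show how Step 3 can be made exact. Fix a stored $J$, and examine all $(p-2)$-sets with \emph{at least one} member in $H(u_J)$. If $K>k$, Proposition \ref{prune} with $r=1$ gives $x\in H(u_J)$ with $\nu(\{x\})=k$. Every $(p-2)$-subset of a completion of $\{x\}$ has the same value, and those containing $x$ are examined. This modification costs at most $(K+p-1)\binom{n-1}{p-3}$ bivariate depths. For $p\ge4$, examining only the sets with \emph{at least two} members in $W$ still allows errors arbitrarily close to $1/3$. Indeed, a trap of order $2$ is also a trap of order $p-2$, and $\nu\ge L$ on every set with two members in $B\cup F$.

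Our data sets involve very different scales, and they do not conflict with the experiments of Liu (2017). It remains open how likely ADIA is to be exact on a sample from a smooth distribution such as the normal.

\section*{References}
\begingroup\small\parindent=0pt\parskip=4pt

Bremner, D., Chen, D., Iacono, J., Langerman, S., Morin, P. (2008). Output-sensitive algorithms for Tukey depth and related problems. \emph{Stat. Comput.} 18, 259--266.

Briend, S., Lugosi, G., Oliveira, R. I. (2023). On the quality of randomized approximations of Tukey's depth. arXiv:2309.05657.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM} 42, 488--499.

Dobbins, M. G. (2015). A point in a $nd$-polytope is the barycenter of $n$ points in its $d$-faces. \emph{Invent. Math.} 199, 287--292.

Dobbins, M. G., Frick, F. (2018). Barycenters of points in polytope skeleta. arXiv:1809.01613.

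Dyckerhoff, R., Mozharovskyi, P. (2016). Exact computation of the halfspace depth. \emph{Comput. Statist. Data Anal.} 98, 19--30.

Fojt\'{\i}k, V., Laketa, P., Mozharovskyi, P., Nagy, S. (2022). On exact computation of Tukey depth central regions. arXiv:2208.04587.

Liu, X. (2017). Fast implementation of the Tukey depth. \emph{Comput. Statist.} 32, 1395--1410. arXiv:1409.3901.

Liu, X., Mosler, K., Mozharovskyi, P. (2019). Fast computation of Tukey trimmed regions and median in dimension $p>2$. \emph{J. Comput. Graph. Statist.} 28, 682--697.

Rousseeuw, P. J., Ruts, I. (1996). Algorithm AS 307: Bivariate location depth. \emph{Appl. Statist.} 45, 516--526.

Rousseeuw, P. J., Struyf, A. (1998). Computing location depth and regression depth in higher dimensions. \emph{Stat. Comput.} 8, 193--203.

Tukey, J. W. (1975). Mathematics and the picturing of data. \emph{Proceedings of the International Congress of Mathematicians}, Vol.~2, 523--531.

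Zuo, Y., Serfling, R. (2000). General notions of statistical depth function. \emph{Ann. Statist.} 28, 461--482.

\endgroup

\end{document}
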